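\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\bC}{\mathbf C}
\newcommand{\bW}{\mathbf W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}

\title{Minimax Rates and Efficient Weights for Two-Stage Experiments with Cross-Cluster Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

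\begin{document}
\maketitle

\begin{abstract}
We determine how precisely a two-stage randomized experiment can estimate a policy effect when interference crosses cluster boundaries and no exposure mapping is assumed. With $n$ clusters and $N$ units, known weights give a mean squared error of order $1/n$, or of order $1/N$ under strong overlap between the arms. We show that the minimax risk over all estimators is a sum of explicit terms, one for each set of clusters that some neighborhood touches. The formula is exact up to constants for every network of bounded degree and every linear estimand, with no overlap condition between the arms. It also gives the exact exponent for slowly growing degrees when cross-cluster links are dispersed. It is attained by new closed-form weights that remain unbiased after conditioning on selected sets of clusters. The optimal rate can lie strictly between $1/N$ and $1/n$, the known unbiased weights can all miss it by a polynomial factor, and cross-cluster interference can make estimation easier than partial interference. For networks of households we also find the exact asymptotic minimax constant of the overall effect. When households are spread at random, this constant is a step function of $\log N/\log n$, and the efficient estimator is asymptotically normal with a conservative variance estimator.
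\end{abstract}

\section{Introduction}

In a two-stage experiment \citep{Hudgens2008}, each of $n$ clusters is assigned to an arm, and the arm determines how treatment is randomized among the units of the cluster. \citet{He2026} study such experiments when each of the $N$ outcomes may depend arbitrarily on the treatments in a known neighborhood that can span several clusters. They characterize the unbiased linear weighted estimators of policy effects and single out two. The \emph{marginal} Radon--Nikodym weights have the smallest variance, but they leave the units of a cluster correlated and give a mean squared error of order $1/n$. The \emph{complete} Radon--Nikodym weights are unbiased given all cluster assignments. They give the order $1/N$ when they are bounded, but they can be very unstable and may not exist.

This leaves a basic question open. How much information does a given two-stage experiment contain, and which estimator extracts it? The following example, modeled on the family networks of \citet{Makofane2023}, shows that the answer need not be either of the two known rates.

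\begin{example}[Families spread over villages]\label{ex:intro}
There are $M$ families of four, and interference occurs within families. The members of each family live in four random villages out of $n\asymp M^{1/4}$. Villages are assigned by fair coins. Residents are treated with probability $1/2$ in program villages and $M^{-1/4}$ elsewhere. The target is the mean outcome if all villages had the program.

The unbiased estimators with marginal weights or inverse-probability-of-treatment (IPT) weights have worst-case variance of order at least $M^{-1/4}$. With complete weights, the worst-case variance does not even tend to zero. We show that the minimax risk is of order $M^{-1/2}$. If each family instead lived in a single village, with villages of equal size, no estimator could improve on $M^{-1/4}$.
\end{example}

Our main result, Theorem~\ref{thm:main}, explains such rates. For a set $T$ of clusters, consider the potential outcomes of the units that touch every cluster in $T$, and suppose that these clusters receive the arms under which those outcomes are hardest to observe. The outcomes can then be reweighted, at a cost in variance, or left unadjusted, at a cost in conditional bias. Let $r_T$ be the value of the best trade-off. We prove that the minimax risk has the order of $\sum_T r_T$.

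The upper bound requires one estimator that makes all these trade-offs at once, although each unit takes part in several of them. We obtain it from weights that are unbiased given the assignments of any prescribed family of cluster sets. The marginal and complete weights are the two extreme members of this class. For networks of households, intermediate members attain the exact minimax constant.

\section{Related works and contributions}

The model, the estimands and the idea of conditioning on cluster assignments are those of \citet{He2026}. \citet{Leung2025} studies IPT weighting under spatial cross-cluster interference, and \citet{Lu2026} obtain root-$N$ rates for effects defined through exposure mappings. The variance bounds of \citet{He2026} assume bounded weights and concern particular estimators. Our lower bounds apply to all estimators, and our upper bounds allow the Radon--Nikodym derivatives to be unbounded or undefined.

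Design-based minimax theory under interference is recent. \citet{Kandiros2026} bound the risk for contrasts of two exposures when the design is also optimized. The closest work on a fixed design is that of \citet{Karwa2026}. They bound the risk from below using disjoint sets of potential outcomes that can be jointly missing. They also give conditions for the Horvitz--Thompson estimator to be rate optimal, and a randomized saturation example in which it is not. Our lower bound in Theorem~\ref{thm:main} is a version of theirs with overlapping sets. What we add is a choice of sets for every two-stage experiment, together with an estimator that matches it.

Several other ideas have precedents. A single term $r_T$ has the form of the minimax risk of off-policy evaluation for independent bandit data \citep{Ma2022}, which is attained by the switch estimator of \citet{Wang2017}. Truncated product expansions appear in sparse-grid quadrature \citep{Smolyak1963} and in the estimator of \citet{Cortez2023}. The latter truncates in the unit treatments and assumes low-order outcomes. We truncate in the cluster assignments and assume only bounded outcomes. Further tools are credited where they are used.

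The contributions are as follows.
\begin{enumerate}
\item[(i)] \textit{Partially cluster-agnostic weights.} We find in closed form the weight of smallest variance that is unbiased given each set in a prescribed family of cluster sets (Theorem~\ref{thm:weights}).
\item[(ii)] \textit{The minimax risk.} We give an explicit formula for the risk and an estimator that attains it (Theorem~\ref{thm:main} and Proposition~\ref{prop:complete}). Bernoulli and complete randomization are allowed at both stages.
\item[(iii)] \textit{Rates between $1/N$ and $1/n$.} We evaluate the formula under absent overlap, weak overlap and growing degree (Section~\ref{sec:rates}).
\item[(iv)] \textit{Exact efficiency and inference.} For household networks we identify the minimax constant (Theorem~\ref{thm:exact}). For randomly spread households we justify Wald intervals around the efficient estimator (Theorem~\ref{thm:clt}).
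\end{enumerate}

\section{Setup and identification}

Units $u=1,\dots,N$ are partitioned into clusters $i=1,\dots,n$ of arbitrary sizes. Cluster $i$ receives an arm $C_i\in\{0,1\}$, and unit $u$ receives a treatment $W_u\in\{0,1\}$. We write $\bC$ and $\bW$ for the full vectors and use subscripts for subvectors. Fix $p\in(0,1/2]$.

\begin{assumption}[Treatment mechanism]\label{ass:design}
The design is known and has the following properties.
\begin{enumerate}
\item[(i)] The $C_i$ are independent, with $P(C_i=1)\in[p,1-p]$.
\item[(ii)] Given $\bC$, clusters are randomized independently, and the law in cluster $i$ depends only on $C_i$. Under this law the cluster splits into independent strata. Each stratum is either one unit with a Bernoulli treatment or a set of units under complete randomization.
\item[(iii)] $P(W_u=1)\in[p,1-p]$ for every unit.
\end{enumerate}
\end{assumption}

Condition (iii) concerns marginal probabilities only. Treatment probabilities within an arm may be arbitrarily small or zero, so pure control clusters and classical cluster randomized trials are included.

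\begin{assumption}[Neighborhood interference]\label{ass:outcome}
Each unit has a neighborhood $\cN_u\ni u$ in a known undirected network. Its observed outcome is $Y_u(\bW_{\cN_u})$, where $Y_u(\cdot)$ is a fixed unknown function with values in $[-1,1]$.
\end{assumption}

Both assumptions are in force unless stated otherwise. The estimand is any linear functional
\[
\tau=\sum_u\sum_{w\in\{0,1\}^{\cN_u}}a_{u,w}Y_u(w)
\]
with known coefficients. Let $P_{\phi_c}$ be the law of $\bW$ when all clusters receive arm $c$, and let $\gamma_u\ge0$ be unit weights that sum to one. The policy mean $\bar Y(\phi_c)$ has coefficients $a_{u,w}=\gamma_uP_{\phi_c}(\bW_{\cN_u}=w)$, and the overall effect is $\bar Y(\phi_1)-\bar Y(\phi_0)$. Direct, indirect and total effects are linear functionals as well. The minimax risk is
\[
R=\inf_{\tilde\tau}\ \sup_{Y}\ \E(\tilde\tau-\tau)^2,
\]
where $\tilde\tau$ is any function of $\bC$, $\bW$ and the observed outcomes.

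It is useful to pool units that have the same neighborhood. Fix a partition of the units into \emph{groups} such that all units in a group $e$ have the same neighborhood $\cN_e$. Singleton groups are always allowed. If the network is a disjoint union of cliques, which we call \emph{households}, we take these as the groups.

A \emph{cell} is a pair $x=(e,w)$ with $w\in\{0,1\}^{\cN_e}$. Its mass is $\nu_x=\sum_{u\in e}|a_{u,w}|$. Let $\Omega$ be the set of cells with positive mass, and write $\nu(B)=\sum_{x\in B}\nu_x$. Then
\[
\tau=\sum_{x\in\Omega}\nu_xy_x,
\qquad
y_x=\nu_x^{-1}\sum_{u\in e}a_{u,w}Y_u(w)\in[-1,1].
\]
The value $y_x$ is observed when $I_x=1\{\bW_{\cN_e}=w\}$ equals one.

Let $K_x=K_e$ be the set of clusters that meet $\cN_e$. For $i\in K_x$, let $q_{xi}(c)$ be the probability, given $C_i=c$, that the members of $\cN_e$ in cluster $i$ are treated as $w$ prescribes. Put $\bar q_{xi}=\E q_{xi}(C_i)$. For $T\subseteq K_x$, define
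\begin{equation}\label{eq:pi}
\pi_x(T)=\min_{\mathbf c\in\{0,1\}^T}P(I_x=1\mid\bC_T=\mathbf c)
=\prod_{i\in T}\min_c q_{xi}(c)\prod_{i\in K_x\setminus T}\bar q_{xi}.
\end{equation}
This probability is nonincreasing in $T$, and $\pi_x=\pi_x(\varnothing)$ is the usual propensity. Whenever they are defined, let
\[
\rho_{xi}(c)=\frac{q_{xi}(c)}{\bar q_{xi}},
\qquad
v_{xi}=\E\Bigl[\frac1{\rho_{xi}(C_i)}\Bigr]-1\ge0 .
\]

A family $\cF$ of sets is \emph{downward closed} if it contains all subsets of its members. A \emph{weight} for the cell $x$ is any function $\beta$ of $(\bW,\bC)$ that vanishes when $I_x=0$. We call it \emph{$\cF$-agnostic} if $\E[\beta\mid\bC_T]=1$ for every $T\in\cF$.

\begin{theorem}[Partial Radon--Nikodym weights]\label{thm:weights}
Let $\cF$ be a nonempty downward closed family of subsets of $K_x$. An $\cF$-agnostic weight exists if and only if $\pi_x(T)>0$ for all $T\in\cF$. In that case the unique such weight of smallest variance is
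\begin{equation}\label{eq:weight}
\beta_x^{\cF}=\frac{I_x}{\pi_x}\sum_{T\in\cF}\ \prod_{i\in T}\Bigl(\frac1{\rho_{xi}(C_i)}-1\Bigr),
\end{equation}
and
\begin{equation}\label{eq:second}
\E(\beta_x^{\cF})^2=\frac1{\pi_x}\sum_{T\in\cF}\prod_{i\in T}v_{xi}\le\sum_{T\in\cF}\frac1{\pi_x(T)} .
\end{equation}
\end{theorem}

\begin{remark}
The family $\{\varnothing\}$ gives $I_x/\pi_x$, and the family of all subsets gives $I_x/P(I_x=1\mid\bC)$. After multiplication by $P_{\phi_c}(\bW_{\cN_e}=w)$, these are the marginal and complete weights of \citet{He2026}. For the empty family we set $\beta_x^{\cF}=0$.
\end{remark}

\section{Estimation and minimax properties}

\subsection{The minimax risk}

For a set $T$ of clusters, let $\Omega_T=\{x\in\Omega:T\subseteq K_x\}$. For $t>0$ and an integer $J\ge0$, define
\begin{equation}\label{eq:r}
r_T(t)=\min_{H\subseteq\Omega_T}\Bigl\{\nu(H)^2+t\sum_{x\in\Omega_T\setminus H}\frac{\nu_x^2}{\pi_x(T)}\Bigr\},
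\qquad
\Phi_J(t)=\sum_{|T|\le J}r_T(t).
\end{equation}
Division by zero gives $+\infty$, and the last sum includes $T=\varnothing$.

Three features of the network enter the constants. Let $k=\max_e|K_e|$. Let $d$ be the largest number of groups whose neighborhoods contain a given unit. Let $D_J$ be the largest number of groups whose sets $K_e$ contain $J+1$ given distinct clusters, so that $D_k=0$. Put
\[
\Delta=2d+D_J,\qquad \Lambda=\sum_{j=0}^J\binom kj .
\]

The estimator is built in three steps, of which the first two use no outcome data.
\begin{enumerate}
\item For each $T$ with $|T|\le J$, list the cells of $\Omega_T$ in decreasing order of $\nu_x/\pi_x(T)$. Let $H_T$ be the longest initial segment with $\sum_{x\in H_T}\pi_x(T)\le\Delta$.
\item For each cell $x$, let $\cF_x$ consist of all subsets of those $T\subseteq K_x$ for which $|T|\le J$ and $x\notin H_T$.
\item Report $\hat\tau=\sum_{x\in\Omega}\nu_x\beta_x^{\cF_x}y_x$.
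\end{enumerate}
This is a linear weighted estimator. The weight on each outcome depends only on the treatments in its neighborhood and the arms of the clusters that the neighborhood meets.

\begin{theorem}[Minimax risk of a two-stage experiment]\label{thm:main}
For every network, every linear estimand and every $J\ge0$,
\[
\frac{p\,(p/2)^J}{12\Lambda}\,\Phi_J(1)\ \le\ R\ \le\ \sup_Y\E(\hat\tau-\tau)^2\ \le\ 4(4/p)^J\,\Phi_J(\Delta)\ \le\ 4(4/p)^J\Delta\,\Phi_J(1).
\]
\end{theorem}

\begin{remark}[When the bounds match]
If the degree is bounded, take $J=k$. Then
\[
R\asymp\sum_T r_T(1),
\]
with constants that depend only on $p$ and the degree. They do not depend on the cluster sizes, the overlap between the arms, the placement of the links or the estimand. Thus neither nonlinear estimators nor nonlocal weights can improve the rate. The same holds for households of any size that meet boundedly many clusters, because then $d=1$.

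If the maximum degree is $N^{o(1)}$ and $D_J=N^{o(1)}$ for some fixed $J$, the theorem determines $R$ up to a factor $N^{o(1)}$, even when $k\to\infty$. Outside these regimes the bounds remain valid, but we do not claim that they match.
\end{remark}

\begin{remark}[Unbiased estimation]\label{rem:unbiased}
Suppose that $\pi_x>0$ on $\Omega$. Taking $H_\varnothing=\varnothing$ makes $\hat\tau$ exactly unbiased, and the upper bounds then hold with $r_\varnothing(t)$ replaced by $t\sum_x\nu_x^2/\pi_x$. Conversely, every unbiased estimator has worst-case risk at least $p\sum_x\nu_x^2/\pi_x$. In the regimes above, this version is therefore rate optimal among unbiased estimators.
\end{remark}

The same formula governs complete randomization of the clusters.

\begin{proposition}[Complete randomization at the first stage]\label{prop:complete}
Replace Assumption~\ref{ass:design}(i) by complete randomization with $n_1$ treated clusters, where $n_1/n\in[p,1-p]$, and suppose that $J\le k\le pn/2$. Compute $\pi_x(T)$, $\Phi_J$ and $\hat\tau$ as if the $C_i$ were independent with mean $n_1/n$. There is a constant $A$, depending only on $p$, such that
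\[
A^{-J-1}\Lambda^{-1}\Phi_J(1)\le R\le\sup_Y\E(\hat\tau-\tau)^2\le A^{J+1}k^2\Phi_J(\Delta).
\]
\end{proposition}

\subsection{Rates between $1/N$ and $1/n$}\label{sec:rates}

In this subsection the estimand is $\bar Y(\phi_1)$. We begin with the regime in which every relevant probability is either zero or bounded below.

\begin{corollary}[Strong or absent overlap]\label{cor:dichotomy}
Suppose that the degree is bounded, $\max_u\gamma_u=O(1/N)$, and all $q_{xi}(c)$ lie in $\{0\}\cup[p,1]$. Let $\cU_i=\{x\in\Omega_{\{i\}}:q_{xi}(0)=0\}$. Then
\[
R\asymp\frac1N+\sum_{i=1}^n\nu(\cU_i)^2 .
\]
\end{corollary}

\citet{He2026} prove that fully cluster-agnostic weights do not exist when overlap fails. The corollary shows that the obstacle applies to all estimators. If overlap fails on cells whose total mass is bounded away from zero, then $R\gtrsim1/n$ by the Cauchy--Schwarz inequality.

Weak overlap produces intermediate rates. In the \emph{random household model}, there are $M$ households of fixed size $k\le n$. Independently across households, the members are placed in $k$ distinct clusters chosen uniformly at random. Units have equal weights, the $C_i$ are fair coins, and units are treated independently with probability $p_c$ in arm $c$. The risk $R$ is computed given the network, so the outcomes may depend on the network arbitrarily.

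\begin{corollary}[Weak overlap]\label{cor:weak}
In the random household model with $p_1=1/2$ and $0<p_0\le1/2$, let
\[
R^*=\max_{0\le j\le k}\frac1{n^j+Mp_0^{\,j}} .
\]
Then $R\gtrsim R^*$ for every realization of the network, and the average of $R$ over networks is $O(R^*)$. If each household instead lies within one cluster and the clusters have equal size, then $R\asymp1/(n+Mp_0^k)$. All constants depend only on $k$.
\end{corollary}

\begin{remark}[Comparison with known weights]
Let $p_0\le1/4$, and take $y_x=1$ on the all-treated cells and $y_x=0$ elsewhere. The unbiased estimators with marginal or IPT weights have conditional mean $2^{-k}M^{-1}\sum_e\prod_{i\in K_e}(1+z_i)$ given $\bC$. Here the $z_i$ are independent and centered, with variance bounded below. If $M_i$ households meet cluster $i$, the linear terms alone have variance of order $\sum_i(M_i/M)^2\ge k^2/n$. With complete weights the household terms are uncorrelated, and the variance is of order $1/(Mp_0^k)$. Taking $k=4$ and $n\asymp1/p_0=M^{1/4}$ gives Example~\ref{ex:intro}. The maximum in $R^*$ is then attained at $j=2$, so pairs of clusters determine the rate.
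\end{remark}

Overlap also becomes weak when the treatment probabilities are fixed and the degree grows. Let $\kl(\theta,\theta')$ be the Kullback--Leibler divergence of $\mathrm{Bernoulli}(\theta)$ from $\mathrm{Bernoulli}(\theta')$.

\begin{corollary}[Growing degree]\label{cor:degree}
Consider $n=N^{\alpha+o(1)}$ clusters of equal size, with $0<\alpha<1$, equal unit weights and fair coins $C_i$. Units are treated independently with fixed probabilities $p_c\in(0,1)$ in arm $c$, and $\bar p=(p_0+p_1)/2$. Every neighborhood has $(\kappa+o(1))\log N$ members in the unit's own cluster and one member in each of $(\lambda+o(1))\log N$ other clusters, these two counts being the same for all units. Suppose that $D_J=N^{o(1)}$ for some fixed $J\ge1$. Then $R=N^{-\min(\zeta_0,\zeta_1)+o(1)}$, where
\begin{align*}
\zeta_0&=\min_{\theta'\in[0,1]}\Bigl[2\lambda\kl(\theta',p_1)+\max\{0,\,1-\lambda\kl(\theta',\bar p)\}\Bigr],\\
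\zeta_1&=\min_{\theta,\theta'\in[0,1]}\Bigl[2\kappa\kl(\theta,p_1)+2\lambda\kl(\theta',p_1)
+\max\{\alpha,\,1-\kappa\kl(\theta,p_0)-\lambda\kl(\theta',\bar p)\}\Bigr].
\end{align*}
\end{corollary}

Two thresholds follow. First, the risk decays polynomially if and only if $\lambda\kl(p_1,\bar p)<1$. The tolerable number of cross-cluster links is therefore set by the number of units rather than the number of clusters. Second, when $\lambda=0$, the rate $1/n$ can be improved by a polynomial factor if and only if $\kappa\kl(p_1,p_0)<1-\alpha$. In words, the divergence between the two arms on one neighborhood must fall below the logarithm of the cluster size.

\subsection{Exact efficiency}

Under strong overlap the complete weights attain the rate $1/N$, and what remains to be found is the constant. For household networks, the optimal rule is to be agnostic to the cluster sets that many households share, and to no others.

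\begin{theorem}[Minimax constant]\label{thm:exact}
Let the network consist of $M$ households, each with at most $s$ members and total weight at most $s/M$. Given $\bC$, let the treatments be independent with probabilities in $[p,1-p]$. Let $\tau$ be the overall effect. For each household choose a nonempty downward closed family $\cF_e$ of subsets of $K_e$, and put
\[
\hat\tau_{\cF}=\sum_{x=(e,w)}\nu_x\beta_x^{\cF_e}y_x,
\qquad
V=\sum_{x=(e,w)}\frac{\nu_x^2}{\pi_x}\sum_{T\in\cF_e}\prod_{i\in T}v_{xi}.
\]
Let $G=|\bigcup_e\cF_e|$, and let $G'$ be the number of ordered pairs $e\ne e'$ with $K_e\cap K_{e'}\notin\cF_e$. Then $\hat\tau_\cF$ is unbiased, and for a constant $A$ depending only on $s$ and $p$,
\[
V-\frac AM\Bigl(\frac GM\Bigr)^{1/5}\le R\le\sup_Y\E(\hat\tau_\cF-\tau)^2\le V+\frac AM\cdot\frac{G'}M .
\]
In particular, if $G+G'=o(M)$, then $R=V+o(1/M)$ and $\hat\tau_\cF$ attains this risk.
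\end{theorem}

Write $\hat\tau_J$ for the estimator in which $\cF_e$ consists of all subsets of $K_e$ with at most $J$ elements.

\begin{corollary}[A staircase of efficiency bounds]\label{cor:stair}
Consider the overall effect in the random household model with $p_1=(1+\delta)/2$ and $p_0=(1-\delta)/2$, where $\delta\in(0,1)$ is fixed. Suppose that $n^J\ll M\ll n^{J+1}$ with $1\le J<k$, or that $n^k\ll M$ and $J=k$. Then, in probability over the network,
\[
MR\ \longrightarrow\ 2\bigl\{(1+\delta^2)^k-(1-\delta^2)^k\bigr\}\sum_{j=0}^J\binom kj\Bigl(\frac{\delta^2}{1-\delta^2}\Bigr)^j ,
\]
and $\hat\tau_J$ attains this limit.
\end{corollary}

The complete weights incur the full sum over $j\le k$. For example, take households of five, treatment probabilities $0.1$ and $0.9$, and $n\ll M\ll n^2$. The worst-case variance with complete weights is then asymptotically $(25/9)^5/(89/9)\approx16.7$ times the minimax risk.

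\section{Inference}

The upper bound in Theorem~\ref{thm:main} is computable from the design. Chebyshev's inequality therefore gives a finite-sample confidence interval on every network. In the random household model we can also justify Wald intervals.

Let $f_e$ be the contribution of household $e$ to $\hat\tau_J$, and put
\[
\tau_e=\E f_e,\qquad\sigma^2=\sum_e\Var(f_e),\qquad\hat\sigma^2=\sum_e\bigl(f_e-\hat\tau_J/M\bigr)^2 .
\]

\begin{theorem}[Central limit theorem and conservative variance estimation]\label{thm:clt}
Consider the overall effect in the random household model with fixed $p_0,p_1\in(0,1)$ and $n,M\to\infty$. Suppose that $J=k$ or $M\ll n^{J+1}$. Let the outcomes depend on the network in any way such that $M\sigma^2$ is bounded away from zero. Then, given the network and in probability over it,
\[
\frac{\hat\tau_J-\tau}{\sigma}\Rightarrow\mathcal N(0,1),
\qquad
\hat\sigma^2=\sigma^2+\sum_e\bigl(\tau_e-\tau/M\bigr)^2+o_P(1/M).
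\]
Hence Wald intervals based on $\hat\sigma$ are asymptotically conservative.
\end{theorem}

Every link in this model crosses a cluster boundary. For $k\ge2$, it thus violates the sparsity condition that \citet{He2026} use for variance estimation with weights that are not fully cluster-agnostic.

\section{Proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

We suppress the index $x$. If $\pi(T)=0$ for some $T\in\cF$, then every weight vanishes almost surely on some event $\{\bC_T=\mathbf c\}$. This event has positive probability, so no $\cF$-agnostic weight exists.

Otherwise \eqref{eq:weight} is well defined. The variables $z_i=\rho_i(C_i)-1$ are independent and centered, and $\E[I\mid\bC]=\pi\prod_{i\in K}(1+z_i)$. Hence
\begin{equation}\label{eq:chi}
\E[\beta^\cF\mid\bC]=\sum_{T\in\cF}\prod_{i\in T}(-z_i)\prod_{i\in K\setminus T}(1+z_i)
=\sum_{S\subseteq K}\chi(S)\prod_{i\in S}z_i,
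\end{equation}
where $\chi(S)=\sum_{T\in\cF,\,T\subseteq S}(-1)^{|T|}$. We have $\chi(\varnothing)=1$ and $|\chi(S)|\le2^{|S|}$. Downward closure gives $\chi(S)=0$ for every nonempty $S\in\cF$. Conditioning on $\bC_T$ retains only the terms with $S\subseteq T$, so $\beta^\cF$ is $\cF$-agnostic.

Let $\beta$ be any $\cF$-agnostic weight. Since $\beta I=\beta$, conditioning the $T$th term on $\bC_T$ gives
\[
\E[\beta\beta^\cF]=\frac1\pi\sum_{T\in\cF}\E\Bigl[\beta\prod_{i\in T}\Bigl(\frac1{\rho_i(C_i)}-1\Bigr)\Bigr]=\frac1\pi\sum_{T\in\cF}\prod_{i\in T}v_i .
\]
Taking $\beta=\beta^\cF$ proves the equality in \eqref{eq:second}. It follows that $\E\beta^2=\E(\beta^\cF)^2+\E(\beta-\beta^\cF)^2$, which gives minimality and almost sure uniqueness. The inequality in \eqref{eq:second} follows from $v_i\le\bar q_i/\min_cq_i(c)$. \qed

\subsection{Two auxiliary lemmas}

The first lemma controls the second stage. For independent treatments it follows from the variance drop inequality of \citet{Madiman2007}. Related inequalities for permutations are given by \citet{Barthe2011}. We include a direct proof.

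\begin{lemma}\label{lem:drop}
For any functions $f_e$ of $(\bW_{\cN_e},\bC)$,
\[
\Var\Bigl(\sum_ef_e\Bigm|\bC\Bigr)\le2d\sum_e\Var(f_e\mid\bC).
\]
\end{lemma}

\begin{proof}
Fix $\bC$ and work in $L^2$ of the conditional law of $\bW$. For each Bernoulli unit, let $Qf$ be $f$ minus its average over that unit's treatment. For each pair of units in a completely randomized stratum, let $Qf$ be half the difference between $f$ and its value after the two treatments are swapped. All these operators are orthogonal projections. Their sum $L$ is positive semidefinite, and its kernel consists of the constants.

The space of functions of $\bW_{\cN_e}$ is invariant under $L$. This is clear for the operators that involve only units inside $\cN_e$ or only units outside it. For $u\in\cN_e$, the sum over swaps of $u$ with units outside $\cN_e$ depends only on $\bW_{\cN_e}$ and on the number of treated units of $u$'s stratum outside $\cN_e$. That number is determined by $\bW_{\cN_e}$.

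Consequently the projection $g_e$ of $f_e$ on an eigenspace of $L$, with eigenvalue $\ell>0$, is again a function of $\bW_{\cN_e}$. Each $Q$ involves at most two units, so $Qg_e\ne0$ for at most $2d$ groups. Therefore
\[
\ell\Bigl\|\sum_eg_e\Bigr\|^2=\sum_Q\Bigl\|\sum_eQg_e\Bigr\|^2\le2d\sum_e\sum_Q\|Qg_e\|^2=2d\,\ell\sum_e\|g_e\|^2 .
\]
Divide by $\ell$ and sum over the positive eigenvalues.
\end{proof}

The second lemma concerns one term $r_T$. Fix $T$, write $r=r_T$, and for $B\subseteq\Omega_T$ put $\pi^T(B)=\sum_{x\in B}\pi_x(T)$.

\begin{lemma}\label{lem:sort}
List $\Omega_T$ in decreasing order of $\nu_x/\pi_x(T)$, and let $H$ be the longest initial segment with $\pi^T(H)\le t$. There is a partition of $\Omega_T$ into blocks $B_l$, each of which is a singleton or satisfies $\pi^T(B_l)\le t$, such that
\begin{equation}\label{eq:sort}
r(t)\le\nu(H)^2+t\sum_{x\in\Omega_T\setminus H}\frac{\nu_x^2}{\pi_x(T)}\le2\sum_l\frac{\nu(B_l)^2}{\max\{1,\pi^T(B_l)/t\}}\le4r(t).
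\end{equation}
Moreover, for every $B\subseteq\Omega_T$,
\begin{equation}\label{eq:single}
r(1)\ge\frac{\nu(B)^2}{1+\pi^T(B)} .
\end{equation}
\end{lemma}

\begin{proof}
Dividing all $\pi_x(T)$ by $t$, we may assume $t=1$. Put $\ell_x=\nu_x/\pi_x(T)$. Cut the list into consecutive blocks as follows. At each step, take the longest remaining initial segment with $\pi^T\le1$ and call it light. If that segment is empty, take the next cell alone and call it heavy. Cells with $\pi_x(T)=0$ all lie in the first block. Let $b_l=\nu(B_l)^2/\max\{1,\pi^T(B_l)\}$.

Consider the second expression in \eqref{eq:sort}. If $B_1$ is light, then it equals $H$ and contributes $b_1$. Otherwise $H$ is empty. A heavy block contributes exactly $b_l$. A light block with $l\ge2$ and first cell $x$ contributes at most $\ell_x\nu(B_l)=\ell_x\sqrt{b_l}$. If $B_{l-1}$ is heavy, then $\ell_x\le\nu(B_{l-1})/\pi^T(B_{l-1})\le\sqrt{b_{l-1}}$. If it is light, then $\pi^T(B_{l-1})+\pi_x(T)>1$ by maximality, so
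\[
\ell_x\le\ell_x\{\pi^T(B_{l-1})+\pi_x(T)\}\le\nu(B_{l-1})+\nu_x\le\sqrt{b_{l-1}}+\sqrt{b_l}.
\]
In either case the contribution is at most $b_{l-1}/2+3b_l/2$. Summing proves the middle inequality.

Let $H^*$ attain the minimum in $r(1)$. For any $B$, the Cauchy--Schwarz inequality gives
\[
\nu(B)\le\nu(B\cap H^*)+\Bigl\{\pi^T(B)\sum_{x\in B\setminus H^*}\frac{\nu_x^2}{\pi_x(T)}\Bigr\}^{1/2}.
\]
Square this for $B=B_l$, divide by $\max\{1,\pi^T(B_l)\}$ and sum, to obtain $\sum_lb_l\le2r(1)$. A second application of Cauchy--Schwarz to the same display gives \eqref{eq:single}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Upper bound.}
The set $H_T$ contains every cell of $\Omega_T$ with $\pi_x(T)=0$, so the weights $\beta_x=\beta_x^{\cF_x}$ are well defined. Write $\hat\tau=\sum_ef_e$, where $f_e$ collects the cells of group $e$. At most one cell of each group is observed. By \eqref{eq:second} and the monotonicity of $\pi_x(T)$,
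\begin{equation}\label{eq:V0}
\sum_e\E f_e^2\le\sum_x\nu_x^2\,\E\beta_x^2\le V_0:=2^J\sum_{|T|\le J}\ \sum_{x\in\Omega_T\setminus H_T}\frac{\nu_x^2}{\pi_x(T)} .
\end{equation}

Let $g_{e,S}$ be the Hoeffding component of $\E[f_e\mid\bC]$ indexed by the set $S$ of clusters. By \eqref{eq:chi}, it vanishes unless $S\subseteq K_e$, and then
\[
g_{e,S}=\sum_{x=(e,w):\ \cF_x\text{ nonempty}}\nu_xy_x\,\chi_x(S)\prod_{i\in S}\{\rho_{xi}(C_i)-1\}.
\]
Components with different indices $S$ are orthogonal, so
\[
\E(\hat\tau-\tau)^2=\E\Var(\hat\tau\mid\bC)+(\E\hat\tau-\tau)^2+\sum_{S\ne\varnothing}\Bigl\|\sum_eg_{e,S}\Bigr\|^2 .
\]

The first term is at most $2dV_0$, by Lemma~\ref{lem:drop} and \eqref{eq:V0}. Only cells with empty $\cF_x$ contribute to the bias. They lie in $H_\varnothing$, so the second term is at most $\nu(H_\varnothing)^2$.

Suppose that $1\le|S|\le J$. If $x\in\Omega_S\setminus H_S$, then $S\in\cF_x$ and $\chi_x(S)=0$. Also $0\le\rho_{xi}\le1/p$ and $\E\rho_{xi}(C_i)=1$, so $\Var\rho_{xi}(C_i)\le1/p$. The triangle inequality gives
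\[
\Bigl\|\sum_eg_{e,S}\Bigr\|^2\le(4/p)^{J}\nu(H_S)^2 .
\]
If $|S|>J$, at most $D_J$ groups have $S\subseteq K_e$. Hence
\[
\sum_{|S|>J}\Bigl\|\sum_eg_{e,S}\Bigr\|^2\le D_J\sum_e\sum_S\|g_{e,S}\|^2\le D_J\sum_e\E f_e^2\le D_JV_0 .
\]
Combining these four bounds,
\[
\E(\hat\tau-\tau)^2\le(4/p)^J\sum_{|T|\le J}\Bigl\{\nu(H_T)^2+\Delta\sum_{x\in\Omega_T\setminus H_T}\frac{\nu_x^2}{\pi_x(T)}\Bigr\}.
\]
This holds for any sets $H_T$ that contain the cells of zero probability. For our choice, \eqref{eq:sort} bounds the expression in braces by $4r_T(\Delta)$. Finally, $r_T(\Delta)\le\Delta r_T(1)$ because $\Delta\ge1$. Assumption~\ref{ass:design}(iii) has not been used.

\medskip\noindent\textbf{Lower bound.}
Say that a set of cells is \emph{missed} if none of them is observed. For each $T$ with $|T|\le J$, apply Lemma~\ref{lem:sort} with $t=1/2$. Its blocks satisfy
\[
r_T(1)\le2r_T(1/2)\le4\sum_l\nu(B_l)^2 .
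\]
For each cell, fix a vector $\mathbf c$ that attains the minimum in \eqref{eq:pi}. Split every block into at most $2^J$ pieces according to this vector. The sum of squared masses falls by a factor of at most $2^J$.

A singleton piece is missed with probability at least $p$, by Assumption~\ref{ass:design}(iii). Any other piece $B$ has $\pi^T(B)\le1/2$. Given that $\bC_T$ equals its vector $\mathbf c$, the union bound shows that $B$ is missed with probability at least $1/2$. Thus every piece is missed with probability at least $p^{J+1}$. Let $\mathcal B$ be the collection of all pieces, labeled by their sets $T$. Then
\begin{equation}\label{eq:pack}
\sum_{B\in\mathcal B}\nu(B)^2P(B\text{ is missed})\ge\tfrac14\,p\,(p/2)^J\,\Phi_J(1),
\end{equation}
and every cell lies in $m_x$ pieces, where $1\le m_x\le\Lambda$.

Draw independent uniform signs $\xi_B$ for $B\in\mathcal B$. Put $y_x=\operatorname{sign}(\sum_{B\ni x}\xi_B)$, with $\operatorname{sign}0=0$. These values are realized by the outcomes $Y_u(w)=\operatorname{sign}(a_{u,w})y_{(e,w)}$ for $u\in e$, with outcomes zero on cells of zero mass. A sum $Z$ of $m$ independent signs satisfies $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{m/3}$. By symmetry, $\E[y_x\xi_B]\ge(3m_x)^{-1/2}$ for $x\in B$, and this expectation is zero for $x\notin B$. Hence $\E[\tau\xi_B]\ge\nu(B)/\sqrt{3\Lambda}$.

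Fix an estimator $\tilde\tau$ and an assignment. If $B$ is missed, the data do not depend on $\xi_B$, so $\E_\xi[\tilde\tau\xi_B]=0$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E_\xi(\tilde\tau-\tau)^2\ge\frac1{3\Lambda}\sum_{B\text{ missed}}\nu(B)^2 .
\end{equation}
Averaging over the assignment and using \eqref{eq:pack} completes the proof. \qed

\medskip
The lower bound in Remark~\ref{rem:unbiased} is the classical argument of \citet{Godambe1965}. Let the $y_x$ be independent uniform signs, and put $h_x=\E[\tilde\tau y_x\mid\bW,\bC]$. Then $h_x=0$ when $I_x=0$, and unbiasedness gives $\E h_x=\nu_x$. By the Bessel and Cauchy--Schwarz inequalities, the average risk is at least
\[
\sum_x\E(h_x-\nu_x)^2\ge\sum_x\nu_x^2\,\frac{1-\pi_x}{\pi_x}\ge p\sum_x\frac{\nu_x^2}{\pi_x}.
\]

\subsection{Proof of Proposition~\ref{prop:complete}}

Let $P_0$ denote the design with independent $C_i$ of mean $n_1/n$. The constants $A_1$ and $A_2$ depend only on $p$.

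\medskip\noindent\textbf{Upper bound.}
The function $\E[(\hat\tau-\tau)^2\mid\bC]$ is the same under both designs. It is a sum of terms that each depend on at most $2k$ coordinates of $\bC$. Its average $g(j)$ over the vectors with $j$ ones is therefore a polynomial in $j$ of degree at most $2k$, since a product of $l$ distinct coordinates has average $\binom jl/\binom nl$ \citep{Minsky1969}. This polynomial is nonnegative on $\{0,\dots,n\}$. The risk under complete randomization is $g(n_1)$, and the risk under $P_0$ is $\E_0g(\sum_iC_i)$.

Let $m=\lfloor p\sqrt n\rfloor$. By Stirling's formula, each integer in $[n_1,n_1+m]$ is taken by $\sum_iC_i$ with $P_0$-probability at least $1/(A_1\sqrt n)$. If $m<32k^2$, then $\sqrt n\le32k^2/p$, and so $g(n_1)\le(32A_1k^2/p)\,\E_0g$.

Otherwise let $g^*$ be the maximum of $|g|$ on the real interval $[n_1,n_1+m]$. Markov's inequality for polynomials gives $|g'|\le2(2k)^2g^*/m$ there. Thus $|g|\ge g^*/2$ on a subinterval of length $m/(16k^2)$, which contains at least $m/(32k^2)$ integers. At these integers $g\ge g^*/2$. Hence $\E_0g\ge mg^*/(64A_1k^2\sqrt n)$, and again $g(n_1)=O(k^2)\,\E_0g$. Now apply the upper bound of Theorem~\ref{thm:main} under $P_0$.

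\medskip\noindent\textbf{Lower bound.}
For a set $K$ of at most $k$ clusters and a vector $\mathbf c$ with $|\mathbf c|$ ones, Stirling's formula gives
\[
\frac{P(\bC_K=\mathbf c)}{P_0(\bC_K=\mathbf c)}
=\frac{P\{\mathrm{Bin}(n-|K|,n_1/n)=n_1-|\mathbf c|\}}{P\{\mathrm{Bin}(n,n_1/n)=n_1\}}\le A_2 .
\]
Revealing coordinates one at a time shows that $P(\bC_T=\mathbf c)\ge(p/2)^J$ for $|T|\le J$. Construct the pieces as before, now with $t=(p/2)^J/(2A_2)$. For a nonsingleton piece $B$ with vector $\mathbf c$,
\[
P(\bC_T=\mathbf c,\ B\text{ is not missed})\le A_2\pi^T(B)\le\tfrac12(p/2)^J .
\]
Every piece is therefore missed with probability at least $p(p/2)^J$. Since $r_T(1)\le r_T(t)/t$, the claim follows from \eqref{eq:sort} and \eqref{eq:bessel}. \qed

\subsection{Proof of the corollaries in Section~\ref{sec:rates}}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Use singleton groups and $J=k$, so that $R\asymp\sum_Tr_T(1)$. By \eqref{eq:single}, we have $r_\varnothing(1)\ge1/(1+N)$ and $r_{\{i\}}(1)\ge\nu(\cU_i)^2$.

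For the upper bound, take $H=\Omega_T\cap\bigcup_{i\in T}\cU_i$ in \eqref{eq:r}. Outside this set $\pi_x(T)$ is bounded below, so the variance terms total $O(\sum_x\nu_x^2)=O(1/N)$. Each cell lies in at most $2^k$ sets $\Omega_T$. The remaining terms therefore total at most
\[
k\sum_i\sum_{T\ni i}\nu(\cU_i\cap\Omega_T)^2\le k2^k\sum_i\nu(\cU_i)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Take $J=k$. Let $|T|=j$, and let $M_T$ be the number of households with $T\subseteq K_e$. Every cell has mass $2^{-k}/M$ and satisfies $\pi_x(T)\gtrsim p_0^j$, while all-treated cells satisfy $\pi_x(T)\le p_0^j$. Apply \eqref{eq:single} to the all-treated cells, and take $H=\varnothing$ or $H=\Omega_T$ in \eqref{eq:r}. This gives
\[
r_T(1)\asymp\frac{(M_T/M)^2}{1+M_Tp_0^j}.
\]
There are at most $n^j$ such sets, and $\sum_{|T|=j}M_T=\binom kjM$. Convexity of $m\mapsto m^2/(1+mp_0^j)$ shows that $\sum_{|T|=j}r_T(1)\gtrsim1/(n^j+Mp_0^j)$.

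For the upper bound, the same sum has the order of
\[
\frac1{M^2}\sum_e\ \sum_{T\subseteq K_e,\,|T|=j}\frac{M_T}{1+M_Tp_0^j}.
\]
Given $T\subseteq K_e$, the mean of $M_T$ is $O(1+M/n^j)$. The summand is increasing and concave in $M_T$, so the expectation over networks is $O\{1/M+1/(n^j+Mp_0^j)\}$.

If households lie within clusters, the same argument gives $r_\varnothing(1)\asymp1/M$ and $r_{\{i\}}(1)\asymp n^{-2}/(1+Mp_0^k/n)$. There are no other terms, and $n\le M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Use singleton groups. Then $\Delta$ and $\Lambda$ are $N^{o(1)}$, so it suffices to evaluate $\Phi_J(1)$.

Partition $\Omega_T$ into $N^{o(1)}$ classes. A class is specified by the treated fraction $\theta$ of the neighborhood in the unit's own cluster, the treated fraction $\theta'$ elsewhere, and whether $T$ contains the unit's own cluster. If it does, call the class internal. Within a class, $\nu_x/\pi_x(T)$ varies by a bounded factor. Use \eqref{eq:single}, and take $H$ in \eqref{eq:r} to be the union of the classes with $\pi^T(B)\le1$. It follows that $r_T(1)$ is within a factor $N^{o(1)}$ of the sum of $\nu(B)^2/\{1+\pi^T(B)\}$ over the classes.

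For a class $B$ that involves $N'$ units, the standard binomial estimates give $\nu(B)=N'N^{-1-g+o(1)}$ and $\pi^T(B)=N'N^{-h+o(1)}$ uniformly, where
\begin{align*}
g&=\kappa\kl(\theta,p_1)+\lambda\kl(\theta',p_1),\\
h&=\lambda\kl(\theta',\bar p)+
\begin{cases}\kappa\max_c\kl(\theta,p_c)&\text{for internal classes},\\ \kappa\min_c\kl(\theta,p_c)&\text{otherwise}.\end{cases}
\end{align*}
The class thus contributes
\[
\frac{N'}N\cdot\frac{N^{-2g+o(1)}}{N/N'+N^{1-h}} .
\]
For each type of class, the fractions $N'/N$ sum over $T$ to at most $\Lambda$. Noninternal classes have $N/N'\ge1$, with equality for $T=\varnothing$. Internal classes have $N/N'\ge n/J$, and $N/N'=n$ for each of the $n$ singletons. The exponent is therefore the smaller of $\min[2g+\max(0,1-h)]$ over noninternal classes and $\min[2g+\max(\alpha,1-h)]$ over internal classes. By continuity, the fractions may range over $[0,1]$ in the limit.

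Whenever $h\le\kappa\kl(\theta,p_1)+\lambda\kl(\theta',\bar p)$, we have $2g+\max(0,1-h)\ge\zeta_0$. Hence the first minimum equals $\zeta_0$, attained at $\theta=p_1$. The second is a minimum over $c\in\{0,1\}$ as well. The choice $c=1$ gives at least $\zeta_0$ by the same inequality, and the choice $c=0$ gives $\zeta_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:stair}}

All implied constants depend only on $s$ and $p$. The weights are bounded and $V=O(1/M)$.

\medskip\noindent\textbf{Upper bound.}
Unbiasedness follows from Theorem~\ref{thm:weights}. The household contributions satisfy $f_e=O(1/M)$, and $\sum_e\Var f_e\le V$ by \eqref{eq:second}. Distinct households are independent given $\bC$. With $S=K_e\cap K_{e'}$, the covariance of $f_e$ and $f_{e'}$ therefore equals that of $\E[f_e\mid\bC_S]$ and $\E[f_{e'}\mid\bC_S]$. It vanishes if $S\in\cF_e$, and it is $O(M^{-2})$ otherwise.

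\medskip\noindent\textbf{Lower bound.}
We use the argument behind the van Trees inequality \citep{Gill1995}, with a direction of differentiation that depends on $\bC$. For every $x=(e,w)$, including cells of zero mass, let $a_x=\sum_{u\in e}a_{u,w}$. For the overall effect, $|a_x|=\nu_x$ and $\sum_wa_{(e,w)}=0$. Write
\[
\psi_{xT}(\mathbf c)=\prod_{i\in T}\Bigl(\frac1{\rho_{xi}(c_i)}-1\Bigr),
\qquad
h_x(\bC)=\frac1{\pi_x}\sum_{T\in\cF_e}\psi_{xT}(\bC_T).
\]
Then $\beta_x^{\cF_e}=I_xh_x(\bC)$. The definition of $v_{xi}$ and \eqref{eq:second} give
\begin{equation}\label{eq:twoV}
\sum_xa_x^2\,\E h_x(\bC)=\sum_xa_x^2\,\E[I_xh_x(\bC)^2]=V .
\end{equation}

\emph{The prior.} For $T\in\bigcup_e\cF_e$ and $\mathbf c\in\{0,1\}^T$, draw independent variables $\theta_{T,\mathbf c}$ with density $\varepsilon^{-1}\cos^2\{\pi\theta/(2\varepsilon)\}$ on $[-\varepsilon,\varepsilon]$. This density vanishes at the endpoints and has Fisher information at most $10/\varepsilon^2$. Put
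\[
\mu_x=\frac{Ma_x}{\pi_x}\sum_{T\in\cF_e}\sum_{\mathbf c}\theta_{T,\mathbf c}\,\psi_{xT}(\mathbf c),
\qquad
\bar\tau=\sum_xa_x\mu_x .
\]
We have $\mu_x=O(\varepsilon)$. Take $\varepsilon\le1$ small enough that $|\mu_x|\le1/2$. Draw independent $U_e$, uniform on $[-1,1]$. Under the pattern $w$, give all members of household $e$ the outcome $+1$ if $U_e\le\mu_{(e,w)}$, and $-1$ otherwise.

Then $\E[\tau\mid\theta]=\bar\tau$. With probability $1-O(\varepsilon)$ a household's outcome does not depend on $w$, in which case its contribution to $\tau$ is zero. Households are independent given $\theta$, so
\begin{equation}\label{eq:close}
\E(\tau-\bar\tau)^2=O(\varepsilon/M).
\end{equation}

\emph{The information bound.} For a fixed assignment, let $\partial=\sum_T\partial/\partial\theta_{T,\bC_T}$. Then $\partial\mu_x=Ma_xh_x(\bC)$. Given $\theta$ and the assignment, the observed household outcomes are independent signs whose means are the $\mu_x$ with $I_x=1$.

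Let $Z$ be the derivative $\partial$ of the log joint density of $\theta$ and these outcomes. For any estimator $\tilde\tau$, integration by parts in $\theta$ and \eqref{eq:twoV} give
\[
\E[(\tilde\tau-\bar\tau)Z]=\E[\partial\bar\tau]=MV .
\]
The prior part of $Z$ is a sum of $G$ independent centered scores. The likelihood part has mean zero given $\theta$ and the assignment. Hence
\[
\E Z^2\le\frac{10G}{\varepsilon^2}+\E\sum_x\frac{I_x(\partial\mu_x)^2}{1-\mu_x^2}\le\frac{10G}{\varepsilon^2}+\{1+O(\varepsilon^2)\}M^2V .
\]
Expanding $\E(\tilde\tau-\bar\tau-Z/M)^2\ge0$ now yields
\[
\E(\tilde\tau-\bar\tau)^2\ge2V-\frac{\E Z^2}{M^2}\ge V-\frac1M\,O\Bigl(\varepsilon^2+\frac G{M\varepsilon^2}\Bigr).
\]

We may assume that $\E(\tilde\tau-\tau)^2\le V$. Then \eqref{eq:close} and the Cauchy--Schwarz inequality show that replacing $\bar\tau$ by $\tau$ costs $O(\sqrt\varepsilon/M)$. Choose $\varepsilon=(G/M)^{2/5}$. If this value is too large for the construction, then $G/M$ is bounded below, and the claimed lower bound is negative for large enough $A$. \qed

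\begin{proof}[Proof of Corollary~\ref{cor:stair}]
For $\hat\tau_J$ we have $G\le(n+1)^J=o(M)$. If $J=k$, then $G'=0$. Otherwise two households share more than $J$ clusters with probability $O(n^{-J-1})$, so the mean of $G'$ is $o(M)$.

It remains to evaluate $V$. Here $\pi_x=2^{-k}$ and $\rho_{xi}=1\pm\delta$, so $v_{xi}=\delta^2/(1-\delta^2)$. Writing $\phi_c(w)$ for the probability of the pattern $w$ in arm $c$,
\[
M\sum_x\frac{\nu_x^2}{\pi_x}=2^k\sum_w\{\phi_1(w)-\phi_0(w)\}^2=2\{(1+\delta^2)^k-(1-\delta^2)^k\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Expectations are taken given the network. The variables $X_e=M(f_e-\tau_e)$ are centered and uniformly bounded. Fix an integer $m\ge1$, and expand $\E(\sum_eX_e)^m$ over $m$-tuples of households.

Suppose that $e$ occurs exactly once in a tuple, and let $S$ be the set of clusters it shares with the other households of the tuple. Households are independent given $\bC$, and the $C_i$ are independent. We may therefore replace $X_e$ by $\E[X_e\mid\bC_S]$ in the expectation of the product. This is zero if $|S|\le J$. In particular, all such tuples contribute zero when $J=k$.

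For $J<k$, consider tuples with $a\ge1$ households that occur once and $b$ that occur repeatedly, so that $a+2b\le m$. For a nonzero contribution, each of the $a$ households must share at least $J+1$ clusters with the others. A cluster met by $l\ge2$ distinct households accounts for $l-1\ge l/2$ coincidences. Thus, over the distinct households of the tuple,
\[
\sum_e|K_e|-\Bigl|\bigcup_eK_e\Bigr|\ge a(J+1)/2 .
\]
When the clusters are revealed one at a time, each repeats an earlier one with probability $O(1/n)$. The displayed event therefore has probability $O(n^{-a(J+1)/2})$, and the mean number of these tuples is
\[
O\bigl(M^{a+b}n^{-a(J+1)/2}\bigr)=O\bigl\{M^{m/2}(M/n^{J+1})^{a/2}\bigr\}=o(M^{m/2}).
\]

Among tuples in which every household is repeated, only $o(M^{m/2})$ have fewer than $m/2$ distinct households. The others are pairings. On average over networks, all but a fraction $O(1/n)$ of the pairings involve households with disjoint cluster sets, and such households are independent. These counts depend only on the network. Hence, uniformly over the outcomes,
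\[
\E\bigl\{\sqrt M(\hat\tau_J-\tau)\bigr\}^m=
\begin{cases}(m-1)!!\,(M\sigma^2)^{m/2}+o_P(1),&m\text{ even},\\ o_P(1),&m\text{ odd}.\end{cases}
\]
Every subsequence has a further subsequence along which these errors vanish almost surely for all $m$. The method of moments gives the central limit theorem.

Finally, $\hat\sigma^2=\sum_ef_e^2-\hat\tau_J^2/M$. The number of pairs of households that share a cluster is $O_P(M+M^2/n)=o_P(M^2)$, so $\Var(\sum_ef_e^2)=o_P(M^{-2})$. Since $\E\sum_ef_e^2=\sigma^2+\sum_e\tau_e^2$ and $\hat\tau_J^2=\tau^2+o_P(1)$, the expansion of $\hat\sigma^2$ follows. \qed

\end{document}
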